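# On a short proof for the separation of maximum-depth cover inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Catanzaro, Coniglio, and Furini showed that finding a deepest cover inequality for a knapsack constraint with nonnegative integer weights is weakly $\mathcal{NP}$-hard and takes $O(n^2\Phi)$ arithmetic operations. Here $n$ is the number of items, and $\Phi+1$ is the excess of their total weight over the capacity. We give a short, self-contained proof of this theorem. One tangent inequality for the square root shows that it suffices to solve the ordinary maximum-violation knapsack problem $n$ times, each time with a constant added to all profits. No special dynamic program is needed. Hardness follows directly from Subset Sum.

**Keywords** Knapsack Problem · Cover Inequalities · Cut Depth · Separation · Computational Complexity

## 1 Introduction

A cutting plane is usually judged by its *violation* at the point to be separated. An alternative measure is its *depth*, the Euclidean distance between that point and the hyperplane of the cut [1]. For cover inequalities, maximizing the violation is an ordinary knapsack problem [5]. Maximizing the depth is a nonlinear problem, as the violation is divided by the square root of the cardinality of the cover.

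The main theorem of Catanzaro, Coniglio, and Furini [4, Proposition 2 and Corollary 1] states that this nonlinear problem is solvable in $O(n^2\Phi)$ and is weakly $\mathcal{NP}$-hard. Their proof is the only one we know of. It develops a three-index dynamic program, with separate boundary cases, that computes the largest violation for every cardinality. Hardness is taken from Klabjan, Nemhauser, and Tovey [9].

In this note, we prove the theorem without solving any cardinality-constrained problem (see Section 4). The key observation is that one ordinary knapsack problem always disposes of one cardinality. Either it returns a deeper cover, which is then the best of its own cardinality, or it certifies that a cardinality of our choice offers no improvement. The verification consists of completing a square. We also replace the appeal to [9] with a reduction of a few lines, so the only result we use without proof is the $\mathcal{NP}$-completeness of Subset Sum [8].

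The ingredients have a history outside the cutting-plane literature. Bertsimas and Sim [3] minimize a linear function plus a concave function of the cardinality by trying one linearization for each cardinality. Updating a parameter to the best ratio found so far is the idea of Dinkelbach [6]. Ratios of an affine function to a square root are treated by quasi-convexity and parametric linear optimization in [10, 11]. That approach could be applied here by enumerating the vertices of a planar convex hull as in [7]. What we add is the elimination rule above, which combines the ideas of [3] and [6] in a single loop of $n$ iterations, with no convex hull and no outer search on the ratio.

## 2 On the violation and the depth of a cover

Let $N:=\{1,\dots,n\}$, and write $u(S):=\sum_{j\in S}u_j$ for a vector $u$ and a set $S\subseteq N$. Consider the constraint $\sum_{j\in N}w_jy_j\le c$ on binary variables, with nonnegative integer weights $w_j$ and a positive integer capacity $c<w(N)$. Put $\Phi:=w(N)-c-1$.

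A *cover* is a set $C\subseteq N$ with $w(C)\ge c+1$ or, equivalently, with $w(N\setminus C)\le\Phi$. In particular, $N$ is a cover and the empty set is not. The *cover inequality* of $C$ is $y(C)\le |C|-1$.

Fix a rational point $\bar y\in[0,1]^n$ and let $q_j:=1-\bar y_j$. The violation and the (signed) depth of a cover $C$ are

$$v(C):=\bar y(C)-|C|+1=1-q(C),\qquad \operatorname{depth}(C):=\frac{v(C)}{\sqrt{|C|}}.$$

The cover is *violated* if $v(C)>0$. The *Maximum-Depth Separation Problem* asks for a cover attaining

$$d:=\max\left\{\frac{v(C)^2}{|C|}:\ C\text{ is a violated cover}\right\},\tag{MD-SP}$$

or for the conclusion that no cover is violated.

As in [4], running times count arithmetic operations and comparisons. In these bounds, $\Phi$ is to be read as $1$ when it equals $0$.

## 3 On the maximum-violation problem at a shifted point

For $\lambda\ge0$, the violation of $C$ at the point $\bar y-\lambda\mathbf 1$ is $v(C)-\lambda|C|=1-\sum_{j\in C}(q_j+\lambda)$. Consider the problem

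$$\max\{v(C)-\lambda|C|:\ C\text{ is a cover}\}.\tag{KP$_\lambda$}$$

In terms of $S:=N\setminus C$, this is an ordinary knapsack problem with profits $q_j+\lambda$, weights $w_j$, and capacity $\Phi$.

For completeness, we recall its textbook solution [2]. Let $F_j(s)$ be the largest profit of a subset of $\{1,\dots,j\}$ of weight at most $s$. Thus $F_0(s)=0$ for $s\ge0$, and $F_j(s)=-\infty$ for $s<0$. Since a subset either omits or contains item $j$,

$$F_j(s)=\max\{F_{j-1}(s),\ F_{j-1}(s-w_j)+q_j+\lambda\}\qquad (j\in N,\ 0\le s\le\Phi).$$

Filling this table and backtracking from $F_n(\Phi)$ solves (KP$_\lambda$) in $O(n\Phi)$.

The computation can be carried out in rational arithmetic whenever $\lambda^2$ is rational. Each finite entry $q(S)+\lambda|S|$ is stored as the pair $(q(S),|S|)$. Comparing two entries is a test of the form $\alpha\le\beta\lambda$ with $\alpha,\beta$ rational, which is equivalent to $\alpha|\alpha|\le\beta|\beta|\lambda^2$.

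## 4 An exact algorithm for the (MD-SP) based on $n$ knapsack problems

The algorithm maintains a value $\delta\ge 0$, the best depth found so far, and a set $K$ of cardinalities that might still improve on it.

> Set $\delta:=0$ and $K:=\{1,\dots,n\}$. While $K\neq\emptyset$:
>
> 1. Choose any $k\in K$, set $\lambda:=\delta/(2\sqrt k)$, and compute an optimal cover $C$ for (KP$_\lambda$).
> 2. If $\operatorname{depth}(C)>\delta$, set $C^*:=C$ and $\delta:=\operatorname{depth}(C)$, and delete $|C|$ from $K$. Otherwise, delete $k$ from $K$.

**Proposition 1** *The algorithm stops after $n$ iterations and solves the* (MD-SP) *in $O(n^2\Phi)$. If it ends with $\delta=0$, no cover is violated. Otherwise, $C^*$ is optimal and $d=\delta^2$.*

*Proof* We show that the following invariant holds:

$$\text{every cover } D \text{ with } |D|\notin K \text{ has depth at most }\delta.$$

It is vacuous at the start. As $\delta$ never decreases, we only need to check it for the cardinality deleted in each iteration. By the choice of $C$, every cover $D$ satisfies

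$$v(D)\le v(C)+\lambda\,(|D|-|C|).\tag{1}$$

If $\operatorname{depth}(C)>\delta$, then $|C|\in K$ by the invariant. For $|D|=|C|$, inequality (1) gives $\operatorname{depth}(D)\le\operatorname{depth}(C)$, which is the new value of $\delta$.

Otherwise, $v(C)\le\delta\sqrt{|C|}$. For $|D|=k$, inequality (1) and $\delta=2\lambda\sqrt k$ give

$$v(D)\ \le\ \delta\sqrt{|C|}+\lambda\,(k-|C|)\ =\ \delta\sqrt k-\lambda\left(\sqrt{|C|}-\sqrt k\right)^2\ \le\ \delta\sqrt k,$$

so $\operatorname{depth}(D)\le\delta$.

Each iteration therefore preserves the invariant, removes an element of $K$, and costs $O(n\Phi)$. After $n$ iterations, every cover has depth at most $\delta$, and $C^*$ attains this value if $\delta>0$. □

No square root has to be evaluated. We store $\delta^2$, which equals $0$ or $v(C^*)^2/|C^*|$, so $\lambda^2=\delta^2/(4k)$ is rational and Section 3 applies. The test in step 2 reads "$v(C)>0$ and $v(C)^2>\delta^2|C|$". All the numbers involved have polynomial encoding length, so the algorithm is also pseudopolynomial on a Turing machine.

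**Corollary 1** *The* (MD-SP) *is weakly $\mathcal{NP}$-hard, that is, it is $\mathcal{NP}$-hard and solvable in pseudopolynomial time.*

*Proof* Only hardness remains to be shown. Subset Sum asks, for positive integers $a_1,\dots,a_n,b$, whether $a(C)=b$ for some $C\subseteq N$. It is $\mathcal{NP}$-complete [8]. After discarding the items larger than $b$ and the trivial instances, we may assume that $a_j<b\le a(N)$ for all $j$. Set

$$w_j:=a_j,\qquad c:=b-1,\qquad \bar y_j:=1-\frac{a_j}{b+1}.$$

A set $C$ is a cover if and only if $a(C)\ge b$. Its violation $1-a(C)/(b+1)$ is positive if and only if $a(C)\le b$. Hence the violated covers are exactly the solutions of the Subset Sum instance. □

This completes the proof of the theorem. Two accompanying statements of [4] follow at once.

*The refined bound.* Let $\bar k:=\max\{|S|:S\subseteq N,\ w(S)\le\Phi\}$, the value of a knapsack problem with unit profits. Every cover has at least $n-\bar k$ items, so the invariant also holds if we start from $K:=\{n-\bar k,\dots,n\}$. The algorithm then takes $\bar k+1$ iterations, which for $\bar k\ge1$ gives the bound $O(n\bar k\Phi)$ of [4].

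*The formula for $d$.* Let $f^k$ be the largest violation of a cover that omits exactly $k$ items, or $-\infty$ if there is none. This is the quantity $f_n^k(\Phi)$ of [4]. Grouping the covers by cardinality gives

$$d=\max_{k\in\{0,\dots,n-1\}}\left\{\frac{(f^k)^2}{n-k}:\ f^k>0\right\},$$

and the problem is infeasible if no $f^k$ is positive. In [4] the range starts at $k=1$, but $k=0$ has to be included. For $w=(3,3)$, $c=4$, and $\bar y=(2/3,2/3)$, the only cover is $N$, and its violation is $1/3$. Proposition 1 covers this case without special treatment.

We close the section with a run of the algorithm.

*Example 1* Take the instance of [4, Example 2], with $w=(3,1,2,5)$, $c=5$, and $q=(0.25,0.23,0.24,0.5)$. Table 1 lists the iterations when $k$ is always the largest element of $K$. The first one finds the most violated cover, the second finds a deeper one, and the last two certify its optimality. The output is $C^*=\{2,4\}$, with $d=0.27^2/2=0.03645$. □

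**Table 1** The four iterations of Example 1, with values rounded to three decimals.

| $K$ | $k$ | $\lambda$ | $C$ | $\operatorname{depth}(C)$ | deleted |
|---|---|---|---|---|---|
| $\{1,2,3,4\}$ | 4 | 0 | $\{1,2,3\}$ | 0.162 | 3 |
| $\{1,2,4\}$ | 4 | 0.040 | $\{2,4\}$ | 0.191 | 2 |
| $\{1,4\}$ | 4 | 0.048 | $\{2,4\}$ | 0.191 | 4 |
| $\{1\}$ | 1 | 0.095 | $\{2,4\}$ | 0.191 | 1 |

## 5 Conclusions

We have obtained the $O(n^2\Phi)$ bound of [4] as the cost of $n$ ordinary knapsack problems, and the hardness result from a direct reduction. The running-time bound is unchanged. The table kept for backtracking has $O(n\Phi)$ entries, against $O(n^2\Phi)$ in [4]. We have not compared the two algorithms experimentally.

The correctness argument uses no property of covers other than their being nonempty. It therefore applies to any finite nonempty family of inequalities $y(C)\le b_C$ with $\emptyset\ne C\subseteq N$. Given a routine that returns a member of maximum (possibly nonpositive) violation at any point $\bar y-\lambda\mathbf 1$ with $\lambda\ge0$, a deepest violated member, if one exists, is found with $n$ calls. These points may be irrational and may lie outside $[0,1]^n$. Clique inequalities, which [4] proposes for further study, form one such family.

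## References

1. E. Balas, S. Ceria, and G. Cornuéjols. A lift-and-project cutting plane algorithm for mixed 0–1 programs. *Mathematical Programming*, 58:295–324, 1993.
2. R. Bellman. *Dynamic Programming.* Princeton University Press, 1957.
3. D. Bertsimas and M. Sim. Robust discrete optimization under ellipsoidal uncertainty sets. Working paper, MIT, 2004.
4. D. Catanzaro, S. Coniglio, and F. Furini. On the exact separation of cover inequalities of maximum-depth. *Optimization Letters*, 16(2):449–469, 2022. Statements are cited from the authors' manuscript.
5. H. Crowder, E. L. Johnson, and M. Padberg. Solving large-scale zero-one linear programming problems. *Operations Research*, 31(5):803–834, 1983.
6. W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13(7):492–498, 1967.
7. M. J. Eisner and D. G. Severance. Mathematical techniques for efficient record segmentation in large shared databases. *Journal of the ACM*, 23(4):619–635, 1976.
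8. R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.
9. D. Klabjan, G. L. Nemhauser, and C. Tovey. The complexity of cover inequality separation. *Operations Research Letters*, 23:35–40, 1998.
10. E. Nikolova. Approximation algorithms for reliable stochastic combinatorial optimization. In *Proceedings of APPROX/RANDOM 2010*. Springer, 2010.
11. E. Nikolova, J. A. Kelner, M. Brand, and M. Mitzenmacher. Stochastic shortest paths via quasi-convex maximization. In *Proceedings of ESA 2006*. Springer, 2006.
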